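Claude

*Autonomous unpublished manuscript*

*Article*

# The E₈ and Leech Lattices Solve the High-Resolution Elastic Information Bottleneck for α near One

**Abstract:** The elastic information bottleneck (EIB) interpolates between the deterministic information bottleneck (α = 0) and the information bottleneck (α = 1). We determine its global optimum for prediction through additive white Gaussian noise in dimensions 8 and 24, in the high-resolution regime. For every trade-off parameter β > 1 and every fixed α in an interval (α₀, 1), the best periodic encoder is a soft quantizer on a scaled E₈ or Leech lattice, and it is unique up to isometry. This gives a lower bound for every finite-entropy encoder of a source that is uniform on a box, and the asymptotically exact optimum for widely spread uniform or Gaussian sources. The periodic result also holds for squared error, where α = 0 corresponds to entropy-constrained quantization. The threshold α₀ is not explicit, and the case α = 0 is not covered.

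## 1. Introduction

The information bottleneck (IB) [1] learns a representation $T$ of an input $X$ by minimizing $I(X;T)-\beta I(Y;T)$, where $Y$ is the variable to be predicted. The deterministic information bottleneck (DIB) [2] charges $H(T)$ in place of $I(X;T)$. Ni et al. [3] argued that DIB favors source generalization while IB favors small representation discrepancy. They proposed to balance the two with the EIB objective, which also appears in [2]:

$$L_\alpha(T)=(1-\alpha)H(T)+\alpha I(X;T)-\beta I(Y;T).\tag{1}$$

Its global minimizers lie on the Pareto frontier between IB and DIB. However, the algorithms in [3] do not certify global optimality, so it is unclear how far (1) can be reduced.

The two ends of the family are very different. At $\alpha=1$, the jointly Gaussian problem has an explicit solution [4]. For $\alpha<1$, the representation must be discrete, and one has to decide where to put its cells. With squared error, $\alpha=0$ is entropy-constrained quantization. Its high-resolution optimum is known on the line [5], and related problems are solved in the plane [6]. Gersho conjectured that optimal cells are congruent [7], and $E_8$ and the Leech lattice are the best known quantizers in their dimensions [8]. To our knowledge, no quantizer has been proved optimal in these dimensions.

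These lattices are known to be optimal for sphere packing [9–11], for completely monotone pair potentials [12], and for the size of a spectral gap [13]. Those problems concern pairs of points of equal weight. In EIB, cells have arbitrary probabilities and shapes, and they all interact through the constraint $\sum_t p(t|x)=1$. Near $\alpha=1$ the objective is approximately a pair energy, but this does not identify the minimizer, because the error term could favor another structure. We show that the errors are dominated by the slack in the sphere-packing bound. Our contributions are as follows:

- For Gaussian noise in dimensions 8 and 24, and each fixed $\alpha<1$ close enough to one, we find the unique optimal periodic encoder. The same holds for squared error.
- In the same range, we deduce the high-resolution optimum of (1) over all finite-entropy encoders of uniform and Gaussian sources.
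- We prove a rigidity estimate that makes the optimality of the two lattices stable under small many-body perturbations and free weights.

## 2. Problem Formulation

Let $d\in\{8,24\}$ and $Y=X+Z$, where $Z$ is an independent standard Gaussian vector in $\mathbb R^d$. An encoder $p(t|x)$ produces a discrete $T$ with $H(T)<\infty$. We write $h$ for differential entropy and $\phi_v$ for the density of $N(0,vI)$.

At high resolution the source is locally flat, which leads to the following model. A *periodic encoder* is a countable family of functions $p_t\ge0$ with $\sum_tp_t=1$, whose labels are permuted freely by a full-rank lattice $\Gamma$ so that $p_{t+z}=p_t(\cdot-z)$. Put

$$w_t=\int p_t>0,\qquad f_t=\frac{p_t}{w_t},\qquad \langle u\rangle=\frac1{\operatorname{covol}\Gamma}\sum_{t\bmod\Gamma}w_tu_t.$$

Then $\langle1\rangle=1$. We require that each $f_t$ have a finite second moment and that $\langle|\log w|\rangle<\infty$. The period $\Gamma$ is arbitrary. The cost is

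$$\mathcal J=\big\langle\beta h(f*\phi_1)-\alpha h(f)-(1-\alpha)\log w\big\rangle.$$

If $X$ is uniform on a box, then tiling space with the box turns any encoder into a periodic one, and

$$L_\alpha(T)=h(X)-\beta h(Y)+\mathcal J.\tag{2}$$

Let $\Lambda$ be $E_8$ or the Leech lattice, with minimal squared length $r_0^2=2$ or $4$, respectively. Up to isometry, it is the only even unimodular lattice in its dimension with that minimum [8]. We use $\hat u(\xi)=\int u(x)e^{-2\pi i\xi\cdot x}dx$ and $\mathsf H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. Two known results are needed.

**Fact 1** (Sphere-packing functions [10], [11, Section 4]). *There is a radial Schwartz function $g\ge0$ with $g(0)=\hat g(0)=1$, whose zeros are exactly the spheres $|x|^2\in\{r_0^2,r_0^2+2,\dots\}$, each of order two. Moreover, $\hat g$ vanishes on these spheres, has a simple zero at radius $r_0$, and is nonpositive beyond it.*

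Here $g$ is the Fourier transform of the function constructed in those papers. The order of its zeros follows from their representation $\sin^2(\pi r^2/2)\int_0^\infty B(t)e^{-\pi r^2t}dt$ with $B>0$.

**Fact 2** (Log-Sobolev stability [14, Corollary 1.2]). *There is $c>0$ such that, for every $v>0$ and every density $f$ with finite second moment and finite Fisher information $J(f)$,*

$$\tfrac v2J(f)-\tfrac d2+h(f)-h(\phi_v)\ge c\inf_z\mathsf H^2\big(f,\phi_v(\cdot-z)\big).\tag{3}$$

## 3. Main Results

### 3.1. The Optimal Elastic Encoder

**Theorem 1.** *Let $d\in\{8,24\}$ and $\beta>1$. There is $\alpha_0<1$ such that, for every $\alpha\in(\alpha_0,1)$, the cost $\mathcal J$ attains its minimum $\mathcal J^*$ over all periodic encoders. The minimizer is unique up to isometry and relabeling. It has the form $p_t(x)=p_0(x-t)$, $t\in\ell\Lambda$, for some $\ell>0$.*

Since (1) is a convex combination of the IB and DIB objectives, no periodic encoder improves on this one in either objective without losing in the other.

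We fix the lattice and vary the noise. Put $b=\beta/\alpha$ and $\lambda=(1-\alpha)/\alpha$. We may assume $b\in[\beta,2\beta]$, and all constants depend only on $d$ and $\beta$. For $\sigma>0$, define

$$\phi=\phi_{\sigma^2},\qquad Pu=u*\phi_{(b-1)\sigma^2},\qquad \Delta_\sigma(f)=b\,[h(Pf)-h(P\phi)]-[h(f)-h(\phi)].$$

In terms of the encoder dilated by $\sigma\sqrt{b-1}$, the cost $\mathcal J/\alpha$ equals $\langle\Delta_\sigma(f)\rangle-\lambda\langle\log w\rangle$ plus a constant.

**Proposition 1.** *For all large $\sigma$, there are a density $f_\sigma^*$ with $\sum_{z\in\Lambda}f^*_\sigma(\cdot-z)=1$ and a number $\lambda_\sigma\asymp\sigma^2e^{-4\pi^2r_0^2\sigma^2}$ such that every periodic encoder satisfies*

$$\langle\Delta_\sigma(f)\rangle-\lambda_\sigma\langle\log w\rangle\ge\Delta_\sigma(f_\sigma^*).\tag{4}$$

*Equality holds exactly for the isometric copies of the encoder $(f^*_\sigma(\cdot-z))_{z\in\Lambda}$.*

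The complete proof is in Appendix A. We first bound the cost of each cell in terms of the cell centers alone (Lemma A2). This bound is exact for a lattice solution of the EIB self-consistent equations (Lemma A3). Its leading part is a pair energy, for which Fact 1 gives a gain proportional to a defect $\mathcal D$. Lemma A4 shows that every remaining term is affine in the entropy, up to a smaller multiple of $\mathcal D$.

Fact 1 is used with physical and Fourier space exchanged, as in [13]. Recognizing $\Lambda$ from its distances goes back to [9], and a quantitative version for packings is in [15]. Cancelling first-order terms around a crystal follows the strategy of Theil [16].

**Proof of Theorem 1.** It suffices to show that every small $\lambda$ equals some $\lambda_\sigma$. Write $s=d\log\sigma$ and $e(s)=\Delta_\sigma(f^*_\sigma)$. Applying (4) to the lattice encoder for $\sigma'$, dilated by $\sigma/\sigma'$, gives

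$$e(s')\ge e(s)-\lambda_\sigma(s'-s).$$

Thus $e$ is convex, with subgradient $-\lambda_\sigma$. Applying (4) at $\sigma'$ gives $e(s')\le\Delta_{\sigma'}(f^*_\sigma)$. The right side is differentiable in $\sigma'$ and touches $e$ at $\sigma'=\sigma$. Hence $e$ is differentiable and, being convex, has a continuous derivative. So $\lambda_\sigma$ is continuous, and its stated order finishes the proof, uniformly in $b$. □

### 3.2. Uniform and Gaussian Sources

**Theorem 2.** *Let $d,\alpha,\beta$ be as in Theorem 1. If $X$ is uniform on a box, then every finite-entropy encoder satisfies $L_\alpha(T)\ge h(X)-\beta h(Y)+\mathcal J^*$. If $X=sX_0$, where $X_0$ is uniform on a box or a nondegenerate Gaussian, then*

$$\inf_TL_\alpha(T)=(1-\beta)h(X)+\mathcal J^*+o(1)\qquad(s\to\infty),$$

*and translates of the lattice encoder attain this value up to $o(1)$.*

**Proof.** The first claim is (2). Since $h(Y)-h(X)\to0$, it gives the asymptotic lower bound for boxes.

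A standard normal variable is uniform on $[-R,R]$ given an $R$ with the $\chi_3$ distribution. After a rotation, a Gaussian $X$ is therefore uniform on a random box $sB$, with $I(B;X)<\infty$. The quantity $L_\alpha-h(X)+\beta h(Y)$ equals $\beta h(Y|T)-h(X|T)+(1-\alpha)H(T|X)$. By the first claim, applied conditionally on $B$, it is at least

$$\mathcal J^*+\beta I(B;Y|T)-I(B;X|T)\ge\mathcal J^*-I(B;X|Y,T)\ge\mathcal J^*-I(B;X|Y).$$

Finally, $I(B;X|Y)=I(B;X_0)-I(B;X_0+Z/s)\to0$ by lower semicontinuity.

For the upper bound we use dithering [17]. Let $p(t|x)=wf(x-t-u)$ be the lattice encoder shifted by $u$. The cross-entropy bound on $h(X|T)$ gives $H(T)\ge h(X)-\log w$. If $u$ is uniform on a fundamental cell, then $X-T-u$ has density $f$. So, on average over $u$,

$$H(T|X)=h(f)-\log w,\qquad H(T|Y)\le h(f*\phi_1)-\log w,$$

where the second bound uses the decoder $w(f*\phi_1)(y-t-u)$. Since $L_\alpha=(1-\beta)H(T)-\alpha H(T|X)+\beta H(T|Y)$, some $u$ has $L_\alpha\le(1-\beta)h(X)+\mathcal J^*$. □

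### 3.3. Squared Error

A Gaussian decoder of fixed variance replaces the relevance term by squared error. The optimal encoder is then an explicit softmax.

**Theorem 3.** *Let $d\in\{8,24\}$ and $\beta>0$, and replace $h(f_t*\phi_1)$ in $\mathcal J$ by $\min_z\int|x-z|^2f_t(x)\,dx$. For every $\alpha<1$ sufficiently close to one, the unique optimal periodic encoder, up to isometry and relabeling, is*

$$p_t(x)=\frac{e^{-\beta|x-t|^2/\alpha}}{\sum_{z\in\ell\Lambda}e^{-\beta|x-z|^2/\alpha}},\qquad t\in\ell\Lambda,$$

*for some $\ell>0$.*

The proof is in Appendix A.5.

## 4. Conclusions and Future Work

In dimensions 8 and 24, the high-resolution EIB problem with Gaussian noise is solved exactly by lattice encoders for a whole interval of $\alpha$. The result concerns the objective (1), and makes no claim about target-domain classification error. Our compactness arguments give no numerical value for $\alpha_0$. Extending Theorem 3 to $\alpha=0$ would prove the optimality of the two lattices for entropy-constrained quantization, and remains open.

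## Appendix A. Missing Proofs

Throughout, densities have finite second moments and finite entropy. We write $\Delta=\Delta_\sigma$ and $f^*=f^*_\sigma$.

### Appendix A.1. A Single Cell

The statements in this subsection are scale invariant, so take $\sigma=1$. Define

$$m(f)=\int(\operatorname{sgn}y_i)_{i\le d}\,Pf(y)\,dy.$$

**Lemma A1.** *We have $\Delta(f)\ge0$ and $\mathsf H^2(Pf,P\phi)\le C(\Delta(f)+|m(f)|^2)$.*

**Proof.** Let $f_v=f*\phi_{v-1}$. By de Bruijn's identity, the derivative of $v[h(f_v)-h(\phi_v)]$ is the left side of (3) at $f_v$. Integrate over $1<v\le b$, using $h(f_v)\ge h(f)$ and data processing. This gives

$$\Delta(f)\ge c\inf_z\mathsf H^2\big(Pf,P\phi(\cdot-z)\big).$$

Now use $|m(f)-m(f')|\le C\mathsf H(Pf,Pf')$ and $\mathsf H(P\phi(\cdot-z),P\phi)\le C|m(\phi(\cdot-z))|$. □

Call a density $f_1$ *$\eta$-regular* if $|\log(f_1/\phi)|\le\eta(1+|x|^2)$ and the function $V=\log f_1-bP\log Pf_1$ has oscillation at most $\eta$.

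**Lemma A2.** *There is $\eta>0$ with the following property. Let $f_1$ be $\eta$-regular, and let $f_0$ be an even density with $|\log(f_1/f_0)|\le\eta$. If $m(f)=0$, then*

$$\mathrm{KL}(f\|f_1)-b\,\mathrm{KL}(Pf\|Pf_0)\ge c\,\mathsf H^2(Pf,Pf_1)-C\chi^2(Pf_1\|Pf_0).$$

**Proof.** Put $q=Pf_1$, $\mathsf H=\mathsf H(Pf,q)$ and $M=|m(f)-m(f_1)|$. We first prove that, for small $\eta$ and every density $f$,

$$\mathsf B(f):=\mathrm{KL}(f\|f_1)-b\,\mathrm{KL}(Pf\|q)\ge c\,\mathsf H^2-CM^2.\tag{A1}$$

Otherwise there is a sequence with $\eta\to0$, $b$ convergent, and $\mathsf B+nM^2<\mathsf H^2/n$. We have $0\le\Delta(f_1)\le\mathrm{KL}(f_1\|\phi)\to0$. Therefore, uniformly in $f$,

$$\mathsf B(f)=\Delta(f)-\Delta(f_1)-\int(f-f_1)V=\Delta(f)+o(1).$$

It follows that $\Delta(f)\to0$ and $M\to0$, so $\mathsf H\to0$ by Lemma A1. Also $\mathsf B\ge-1$ on all densities. By the Gibbs variational principle, every $u$ of at most quadratic growth satisfies

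$$\int f_1e^{bPu}\le e\Big(\int qe^{u}\Big)^b.\tag{A2}$$

Gaussian integration gives $|\log(q/P\phi)|\le o(1)(1+|y|^2)$. For fixed $r,r'>1$ with $r'+b-1<br$, the kernel $f_1(x)^{1/r'}\phi_{b-1}(y-x)q(y)^{-1/r}$ is thus at most $Ce^{-c(|x|^2+|y|^2)}$. For such exponents,

$$\|Pu\|_{L^{r'}(f_1)}\le C\|u\|_{L^r(q)}.\tag{A3}$$

Set $\rho=Pf/q$, $u=\max(\log\rho,-2)$ and $\theta=\int(\rho-1-u)q$. Then $\theta\asymp\mathsf H^2$, $\int u^2q\le C\theta$ and $\int f_1Pu=-\theta$. With $\Psi(x)=e^x-1-x-x^2/2$, the Gibbs principle gives

$$\mathsf B\ge1-\int f_1e^{bPu}=b\theta-\frac{b^2}2\|Pu\|_{L^2(f_1)}^2-\int f_1\Psi(bPu).\tag{A4}$$

*The last term of (A4).* Fix $s\in(1/b,1)$, and then $r>1$ with $brs+b-1<br$. Where $Pu\le1+r$, we have $\Psi(bPu)\le C|Pu|^{r'}$ for a fixed $r'\in(2,\min(3,b+1))$. By (A3), this region contributes at most $O(\theta^{r'/2})$.

Where $Pu>1+r$, use $\Psi(bPu)\le e^{bPu}$. Let $U=\{u>1\}$ and $p=P1_U$, and note that $\int_Ue^uq\le C\theta$.

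- If $p\ge s$, put $u'=\log(e^u1_U+\theta)$. Then $e^{bPu}\le C\theta^{-b(1-s)}e^{bPu'}$, so (A2) bounds the contribution by $C\theta^{bs}$.
- If $p<s$, put $W=P(e^{u/r}1_U)$. Jensen's inequality gives $Pu\le1+rp\log(W/p)\le1+r+rp\log W$. Hence $W>1$ and $e^{bPu}\le CW^{brs}$, so (A3) bounds the contribution by $C\theta^{bs}$.

Thus $\int f_1\Psi(bPu)\le o(\theta)$.

*The quadratic term.* For $f_1=\phi$, the operator $P$ has singular value $b^{-j/2}$ on Hermite polynomials of degree $j$. The linear component of a function is controlled by its sign moments and its components of degree at least two. Consequently, for some $c_0>0$ and all $v\in L^2(q)$,

$$b\|Pv\|^2\le(1-c_0)\|v\|^2+C\Big|\int vq\Big|^2+C\sum_i\Big|\int vq\operatorname{sgn}y_i\Big|^2.\tag{A5}$$

This persists along our sequence with a smaller $c_0$. Indeed, $\sqrt q$ and the kernel above with $r=r'=2$ converge in $L^2$, by dominated convergence.

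Take $v=u1_{\{|u|\le\zeta\}}$, where $\zeta\to0$ sufficiently slowly. Then $\|v\|^2\le(2+o(1))\theta$. For $1\le r<2$ we have $\|u-v\|_{L^r(q)}^r\le C\theta/\zeta$. Using (A3) with $r$ close to two, we get

$$\|P(u-v)\|_{L^2(f_1)}=o(\sqrt\theta),\qquad\|\rho-1-v\|_{L^1(q)}=o(\sqrt\theta).$$

Now (A4) and (A5) give $\mathsf B\ge(bc_0-o(1))\theta-CM^2$, a contradiction. This proves (A1).

Finally, put $l=\log(q/Pf_0)$, so that $|l|\le\eta$. Then

$$\mathrm{KL}(Pf\|Pf_0)-\mathrm{KL}(Pf\|q)=\int l\,Pf\le\mathrm{KL}(q\|Pf_0)+2\mathsf H\|l\|_{L^2(q)}+\eta\mathsf H^2.$$

Since $m(f)=m(f_0)=0$, each of $M^2$, $\mathrm{KL}(q\|Pf_0)$ and $\|l\|^2_{L^2(q)}$ is at most $C\chi^2(q\|Pf_0)$. The lemma follows from (A1) for small $\eta$. □

### Appendix A.2. The Lattice Encoder

Let $G$ be the finite group of orthogonal symmetries of $\Lambda$. It contains $-I$, and only scalar matrices commute with it [8]. Put

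$$\tau=2\pi^2\sigma^2,\qquad\varepsilon=e^{-\tau r_0^2},\qquad\gamma=\frac{1-1/\beta}4,\qquad\Theta(x)=\sum_{z\in\Lambda,\ |z|=r_0}e^{2\pi iz\cdot x}.$$

**Lemma A3.** *For large $\sigma$ there is a smooth $G$-invariant density $F$ such that, with $S=\sum_{z\in\Lambda}F(\cdot-z)$ and $f^*=F/S$, the function $\log F-bP\log Pf^*$ is constant, and*

$$|\log(F/\phi)|\le C\varepsilon^{1+\gamma}(1+|x|^2/\sigma^2),\qquad\|S-1-\varepsilon\Theta\|_{C^2}\le C\varepsilon^{1+\gamma}.$$

**Proof.** Put $\eta=\varepsilon^{1+\gamma}$. Let $\mathcal A$ consist of the $G$-invariant functions $a$ with $a(0)=0$ and $\operatorname{Lip}(\nabla a)\le\eta/\sigma^2$. These functions are even, so $\nabla a(0)=0$. The set $\mathcal A$ is convex and compact under locally uniform convergence.

Let $S_a$ be the $\Lambda$-periodization of $\phi e^a$. For $|j|\le2$ we have $|\partial^j(\phi e^a-\phi)|\le C\eta\sigma^{-|j|}\phi_{2\sigma^2}$, and hence $|\partial^j(S_a-S_0)|\le C\eta\sigma^{-|j|}$. Poisson summation gives $S_0=1+\varepsilon\Theta+O(\varepsilon^{3/2})$ in $C^2$. By periodicity, $S_a-S_0$ has oscillation $O(\eta/\sigma)$. Thus $1/S_a$ is a constant multiple of $1-\varepsilon\Theta+O(\eta/\sigma)$.

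Let $\Phi(a)$ be $bP\log[P(\phi e^a/S_a)/P\phi]$ minus its value at zero. For $W\sim\phi_{\sigma^2(1-1/b)}$,

$$P(\phi u)(y)=P\phi(y)\,\mathbb E\,u(y/b+W).\tag{A6}$$

The logarithm in $\Phi(a)$ is therefore $\log\mathbb Ee^{a(y/b+W)}+\log\mathbb E_y[1/S_a]$, where $\mathbb E_y$ refers to the law of $y/b+W$ tilted by $e^a$. Expanding about its mode shows that this law has covariance $O(\sigma^2)$ and is within $C\eta$ in total variation of a translate of $W$.

The first summand has Hessian $b^{-2}(\mathbb E_y\nabla^2a+\operatorname{Cov}_y\nabla a)$, of norm at most $b^{-2}(\eta+C\eta^2)/\sigma^2$. Since $|\mathbb E_y\Theta|\le C(\varepsilon^{1-1/b}+\eta)$, the second has oscillation $O(\eta/\sigma)$. After applying $P$, its Hessian is $O(\eta/\sigma^3)$. Hence

$$\|\nabla^2\Phi(a)\|_\infty\le(1/b+o(1))\,\eta/\sigma^2.$$

So $\Phi$ maps $\mathcal A$ into itself, and it is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point $a$, which is smooth. Take $F\propto\phi e^a$, and note that $\log\phi-bP\log P\phi$ is constant. □

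### Appendix A.3. Rigidity

Fix a strictly positive radial Schwartz function $k$ with $\int k=1$ and $\hat k$ supported in $|\xi|\le1/2$. A bar denotes a spatial mean, and $\mu_\Lambda$ is the counting measure of $\Lambda$.

Consider a $\Gamma$-periodic family of points $x_t$ with weights $w_t$. Let $\mu=\sum w_t\delta_{x_t}$, and define $\langle\cdot\rangle_\mu$ as in Section 2, summing over this family. Assume that $m_0:=1-\langle1\rangle_\mu\ge0$, that $E:=\langle\log w\rangle_\mu$ is finite, and that unit balls have mass at most $K$, where $K\ge1$. Define the *defect*

$$\mathcal D=m_0+\overline{(k*\mu-1)^2}+\Big\langle w_t-1-\log w_t+\sum_{s\ne t}w_sg(x_s-x_t)\Big\rangle_\mu.$$

For a sufficiently large fixed $N$, put

$$\|\nu\|=\sup\{\nu(\varphi):|\partial^j\varphi|\le(1+|x|)^{-N}\text{ for }|j|\le2\},\qquad\dot\nu(\varphi)=\sum_{z\in\Lambda}\Big(\varphi(z)+\frac{z\cdot\nabla\varphi(z)}d\Big).$$

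Given orthogonal matrices $R_t$, a *framed point* is a pair $(t,R)$ with $R\in R_tG$. Its *deviation* $\nu$ is the image of $\mu$ under $x\mapsto R^{-1}(x-x_t)$, minus $\mu_\Lambda$. Averages now include a uniform choice of $R\in R_tG$.

**Lemma A4.** *The matrices $R_t$ can be chosen periodically so that, with $C$ depending only on $d$,*

$$\langle\|\nu\|^2\rangle_\mu\le CK\mathcal D,\qquad\|\langle\nu\rangle_\mu-E\dot\nu\|\le C\mathcal D.\tag{A7}$$

The second bound is linear in $\mathcal D$, whereas the first would only give order $\sqrt{\mathcal D}$.

**Proof.** Let $\varpi(x)=(1+|x|)^{-d-1}$.

*Step 1: Cleaning.* Call $t$ clean if $|w_t-1|\le1/2$ and no other point of weight at least $1/2$ lies within distance one. Write $\mu=\mu'+\mu''$, with $\mu'$ the clean part. The last bracket in $\mathcal D$ is bounded below at each unclean point, so $\mu''$ has mean mass $O(\mathcal D)$. These points contribute $O(\mathcal D)$ to $E$.

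From $0\le k*\mu''\le k*\mu$ we obtain $(k*\mu'')^2\le2k*\mu''+(k*\mu-1)^2$. Thus $\overline{(k*\mu'')^2}=O(\mathcal D)$, and $\mu'$ has defect $O(\mathcal D)$. Since $\varpi*\mu'\le C$ and $\varpi\le Ck*\varpi*k$, Cauchy–Schwarz gives

$$\langle\varpi*\mu''(x_t)\rangle_\mu=\langle\varpi*\mu(x_t)\rangle_{\mu''}=O(\mathcal D).$$

So the terms involving unclean points contribute $O(\mathcal D)$ to the mean deviation. They are bounded by $CK$, so they contribute $O(K\mathcal D)$ to its second moment. We may therefore assume that all points are clean.

*Step 2: Local structure.* Put

$$e(x)=\big(\varpi*(k*\mu-1)^2\big)(x)+\sum_t\varpi(x-x_t)\Big[(w_t-1)^2+\sum_{s\ne t}g(x_s-x_t)\Big],$$

and $e_t=e(x_t)$. Then $\langle e_t\rangle_\mu\le C\mathcal D$ and $e(x')\le(1+|x-x'|)^{d+1}e(x)$.

Call two sets $\eta$-close on a ball if each point of either set in the ball is within $\eta$ of the other set. Fix a large radius $R_0$. We claim that, if $e(x)$ is small enough, then $\mathcal C=\{x_t\}$ is $C\sqrt{e(x)}$-close on $B(x,R_0)$ to an isometric copy $\Lambda_x$ of $\Lambda$.

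Take any sequence of clean configurations with $e(0)\to0$. A subsequence converges locally to a set with unit weights, with $k*\mu\equiv1$, and with nonzero squared distances in $\{r_0^2,r_0^2+2,\dots\}$. This set lies in no hyperplane. After translation, it generates an even integral lattice $\Lambda'$, whose covolume is at least one. But $k*\mu_{\Lambda'}\ge k*\mu=1$, and the left side has mean $1/\operatorname{covol}\Lambda'$. Since $k>0$, the set equals $\Lambda'$ and is unimodular. Hence it is a copy of $\Lambda$.

Thus, for small $e(x)$, the points near $B(x,R_0+1)$ can be matched to a copy of $\Lambda$ with any prescribed accuracy. The zeros of $g$ have order two, so matched distances differ by $O(\sqrt{e(x)})$. The Gram matrices then differ by the same order. As the matched points contain an affine lattice basis, an isometry aligns them within $O(\sqrt{e(x)})$. This proves the claim.

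*Step 3: Larger balls.* Suppose two copies of $\Lambda$ are $\eta$-close on $B(x,R_0/2)$, with $\eta$ small. Send an affine lattice basis of the first copy, near $x$, to the nearest points of the second. Squared distances are integers, so they are preserved exactly. This gives an isometry between the copies that moves each $x'$ by at most $C\eta(1+|x'-x|)$.

Choose $R_t$ so that $\Lambda_{x_t}$ is a translate of $R_t\Lambda$, or put $R_t=I$ if Step 2 does not apply. Compose the preceding isometries at unit steps along a segment of length at most $r$ from $x_t$. Near the segment, the total displacement is $O((1+r)^{2+(d+1)/2}\sqrt{e_t})$. Put $\eta_t(r)=C_1(1+r)^d\sqrt{e_t}$, with $C_1$ large. Whenever $\eta_t(r)\le1$:

(a) $\mathcal C$ and $x_t+R_t\Lambda$ are $\eta_t(r)$-close on $B(x_t,r)$;

(b) every $x_s$ in this ball has $|w_s-1|\le\eta_t(r)$ and $\operatorname{dist}(R_t^{-1}R_s,G)\le\eta_t(r)$.

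*Step 4: First-order cancellation.* For $\omega=(t,R)$ and $z\in\Lambda$, write $\omega+z=(s,R')$ if

$$|x_s-x_t-Rz|<\tfrac14,\qquad|x_s-x_t-R'z|<\tfrac14,\qquad\|R-R'\|<\eta_0,$$

where $\eta_0$ is less than half the minimum distance in $G$. There is at most one such framed point. The map $\omega\mapsto\omega+z$ is a partial bijection with inverse $\omega\mapsto\omega+(-z)$. Define

$$u_z=R^{-1}(x_s-x_t)-z,\qquad\Omega_z=R^{-1}R'-I,\qquad\varrho_z=w_s-1,$$

and set all three to zero if $\omega+z$ is undefined.

Let $\mathbb E$ be the unweighted sum over framed points modulo $\Gamma$, divided by $|G|\operatorname{covol}\Gamma$. Let $\lesssim$ hide a fixed polynomial in $1+|z|+|z'|$. By (a) and (b), the three quantities are $\lesssim\sqrt{e_t}$. Moreover, if $e_t\le c(1+|z|+|z'|)^{-2d-2}$, then $(\omega+z)+z'$ and $\omega+(z+z')$ exist and agree. The exceptional set has measure $\lesssim\mathcal D$. Outside it,

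$$u_{z+z'}(\omega)=u_z(\omega)+u_{z'}(\omega+z)+\Omega_z(\omega)\big(z'+u_{z'}(\omega+z)\big).\tag{A8}$$

Inverting the partial bijection gives $\mathbb E\Omega_{-z}=\mathbb E\Omega_z^{\mathsf T}$. Replacing $R$ by $-R$ gives $\mathbb E\Omega_{-z}=\mathbb E\Omega_z$. Orthogonality gives $\Omega_z+\Omega_z^{\mathsf T}=-\Omega_z^{\mathsf T}\Omega_z$. Together these imply $\|\mathbb E\Omega_z\|\lesssim\mathcal D$. Averaging (A8) now yields

$$|\mathbb Eu_{z+z'}-\mathbb Eu_z-\mathbb Eu_{z'}|\lesssim\mathcal D.$$

Adding one basis vector at a time, we find a matrix $M$ with $|\mathbb Eu_z-Mz|\lesssim\mathcal D$. Since $\mathbb Eu_{Az}=A\mathbb Eu_z$ for $A\in G$, we may replace $M$ by the average of $A^{-1}MA$, which is a scalar $a$. Hence

$$|\mathbb Eu_z-az|\lesssim\mathcal D,\qquad|\mathbb E\varrho_z-E|\lesssim\mathcal D.\tag{A9}$$

The second estimate uses the partial bijection and $E=\mathbb E[w\log w]=\mathbb E\varrho_0+O(\mathcal D)$.

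*Step 5: Test functions.* For $\varphi$ as in the definition of the norm,

$$\nu(\varphi)=\sum_{z\in\Lambda}\big[\varrho_z\varphi(z)+u_z\cdot\nabla\varphi(z)\big]+O(e_t).$$

To see this, use Taylor's theorem within radius $ce_t^{-1/(2d+2)}$, where (a) matches all points. The tails are $O(e_t)$ because $N$ is large. If $e_t$ is not small, the estimate is trivial.

It follows that $\|\nu\|\le C\sqrt{e_t}$, which is the first claim. Weighted and unweighted averages of $\nu$ differ by $O(\mathcal D)$, so (A9) gives

$$\langle\nu(\varphi)\rangle_\mu=\sum_z\big[E\varphi(z)+a\,z\cdot\nabla\varphi(z)\big]+O(\mathcal D).$$

Apply this to $\varphi=k*k$. The left side is $\overline{(k*\mu-1)^2}-m_0=O(\mathcal D)$. Poisson summation gives $\sum_z\varphi(sz)=s^{-d}$ near $s=1$, so the right side is $E-da+O(\mathcal D)$. Thus $a=E/d+O(\mathcal D)$, which is the second claim. □

### Appendix A.4. Proof of Proposition 1

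Let $\tilde O$ hide a fixed power of $\sigma$.

*Step 1: Centers.* Let $x_t$ be the vector of coordinate medians of $Pf_t$. Call $t$ good if $\Delta(f_t)\le\Delta_0$, for a small constant $\Delta_0$. By Lemma A1, $Pf_t$ then has mass at least $1/2$ in $B(x_t,C\sigma)$. Let $\mu$ be the weighted measure of the good centers. Since $\sum_tw_tPf_t=1$, Lemma A4 applies with $K=C\sigma^d$.

*Step 2: Small functionals.* Consider measures giving mass at most $K$ to unit balls. Say that a functional $U$ on them has *size* $M$ if $|U|\le M$ and

$$|U(\mu_\Lambda+\nu)-U(\mu_\Lambda)-U'(\nu)|\le M\|\nu\|^2$$

for a linear $U'$ of norm at most $M$. By (A7),

$$\langle U(\mu_\Lambda+\nu)\rangle_\mu=p+p'E+\tilde O(M)\mathcal D,\tag{A10}$$

where $p$ and $p'=\tilde O(M)$ do not depend on the encoder.

A *field* is a map $\mu\mapsto u[\mu](\cdot)$ that commutes with isometries. It has size $M$ if $|u|\le M$ and its value at $x$ has size $M(1+|x|)^n$, for a fixed $n$. Up to constants, sizes multiply under products and are preserved by convolution with fixed radial Schwartz functions. The spatial mean of such a field also has the form (A10), because

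$$\overline u=\Big\langle\int k(x-x_t)\,(2-k*\mu)\,u\,dx\Big\rangle_\mu+\overline{(k*\mu-1)^2u}.$$

*Step 3: A multiplier.* We construct a field $v=v_1+v_2$ with $v[\mu_\Lambda]=1/S-1$.

Write $\theta=|\xi|^2-r_0^2$. Fix a smooth radial $\hat\psi_1$ with values in $[0,1]$, equal to one for $-r_0^2/2\le\theta\le1/2$ and supported in $-3r_0^2/4\le\theta\le1$. Put

$$\hat\psi=\hat\psi_1+\varepsilon^\gamma(1-\hat\psi_1)1_{\{\theta<0\}},\qquad v_1=-\varepsilon\,\psi*(\mu-1).$$

This field has size $\tilde O(\varepsilon)$ and equals $-\varepsilon\Theta$ at $\mu_\Lambda$.

The remainder $r=1/S-1+\varepsilon\Theta$ has $C^2$ norm $O(\varepsilon^{1+\gamma})$ and all the symmetries of $\Lambda$. The isometric copies $\iota\Lambda$ form a compact manifold, on which $\iota\Lambda\mapsto r(\iota^{-1}0)$ is well defined. Test functions separate its points and tangent vectors. So finitely many $\varphi_i\in C_c^\infty$ embed it in Euclidean space through $(\mu_{\iota\Lambda}(\varphi_i))_i$. Using a tubular neighborhood, extend the function to $\tilde r$ with $\|\tilde r\|_{C^2}\le C\|r\|_{C^2}$. Then

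$$u[\mu](x)=\int_{O(d)}\tilde r\Big(\Big(\int\varphi_i(R(x'-x))\,d\mu(x')\Big)_i\Big)dR$$

is a field of size $O(\varepsilon^{1+\gamma})$, and $u[\mu_\Lambda]=r$.

Fix a smooth radial $\hat k_1$, supported in $|\xi|<r_0$ and equal to one for $|\xi|^2\le(1-\gamma/2)r_0^2$. Set $v_2=\bar r+u-k_1*u$. This also has size $O(\varepsilon^{1+\gamma})$ and equals $r$ at $\mu_\Lambda$.

*Step 4: Eliminating cell shapes.* Let $F_t,f_t^*,\phi^t$ be the images of $F,f^*,\phi$ under $x\mapsto x_t+R_tx$. By Lemma A3,

$$\Delta(f_t)=c_*+\mathrm{KL}(f_t\|F_t)-b\,\mathrm{KL}(Pf_t\|Pf_t^*),$$

where $c_*=\Delta(f^*)-\mathrm{KL}(f^*\|F)=o(1)$. Let $\tilde f_t=F_t(1+v)/(1+\int F_tv)$. Since $\|v\|_\infty=\tilde O(\varepsilon)$, Lemma A2 applies, after translation and scaling, with $f_1=\tilde f_t$ and $f_0=f_t^*$. For good $t$, using $\log(1+x)\le x$, we obtain

$$\Delta(f_t)\ge c_*+\int f_t\log(1+v)-\int F_tv+c\,\mathsf H_t^2-C\chi_t^2,\tag{A11}$$

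where $\mathsf H_t=\mathsf H(Pf_t,P\tilde f_t)$ and $\chi_t^2=\chi^2(P\tilde f_t\|Pf_t^*)$.

For the other labels, $f_t\le1/w_t$ and $h(Pf_t)\ge h(f_t)$ give $\log w_t\le h(f_t)\le C\Delta(f_t)+C\log\sigma$. So, for $0\le\lambda\le\varepsilon$,

$$\Delta(f_t)-\lambda\log w_t\ge c_*+\int f_t\log(1+v)+\Delta_0/2.$$

Sum over all labels, using $\sum w_tf_t=1$. With $Q=\overline{\log(1+v)}-\langle\int F_tv\rangle_\mu$, we get

$$\langle\Delta(f)-\lambda\log w\rangle\ge c_*+\tfrac12\Delta_0m_0-\lambda E+Q+\langle c\,\mathsf H_t^2-C\chi_t^2\rangle_\mu.\tag{A12}$$

*Step 5: The decoder error.* Work in the frame of $t$, and put $V=v[\mu_\Lambda+\nu]-v[\mu_\Lambda]$. Since $\tilde f\propto f^*+FV$, we have $\chi_t^2\le C\int(P(FV))^2/PF$. Write

$$FV=-\varepsilon\,\phi\cdot(\psi_1*\nu)+W.$$

Lemma A3 and Step 3 give $\int W^2/F=\tilde O(\varepsilon^{2+2\gamma})\|\nu\|^2$. By Cauchy–Schwarz, this also bounds $\int(PW)^2/PF$.

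For the first term, use (A6). The function $\phi_{\sigma^2(1-1/b)}*\psi_1$ has Schwartz seminorms $\tilde O(\varepsilon^\gamma)$, since $\hat\psi_1$ vanishes for $|\xi|^2<r_0^2/4$. Also $\int(1+|y|)^{2N}(P\phi)^2/PF=\tilde O(1)$. This term therefore obeys the same bound, and (A7) gives

$$\langle\chi_t^2\rangle_\mu=\tilde O(\varepsilon^{2+2\gamma})\mathcal D.\tag{A13}$$

*Step 6: Many-body terms.* Put $Q_0=-\overline{v_1(\phi*\mu-1)}-\tfrac12\overline{v_1^2}$. Direct expansion gives

$$Q-Q_0=\bar r\,m_0+\overline{\log(1+v)-v+v_1^2/2}-\overline{u\cdot\big((\phi-k_1*\phi)*\mu\big)}-\Big\langle\int(F_t-\phi^t)v\Big\rangle_\mu.$$

The first field here is $-v_1v_2-v_2^2/2$ plus $v^3$ times a smooth function of $v$, so it has size $\tilde O(\varepsilon^{2+\gamma})$. The second has size $\tilde O(\varepsilon^{2+\gamma/2})$, because $\phi-k_1*\phi$ has Schwartz seminorms $\tilde O(\varepsilon^{1-\gamma/2})$. The last functional has size $\tilde O(\varepsilon^{2+\gamma})$ by Lemma A3. Hence (A10) gives

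$$Q-Q_0=\bar r\,m_0+p_1+p_1'E+o(\varepsilon^2)\mathcal D,\qquad p_1'=o(\varepsilon^2).\tag{A14}$$

*Step 7: The pair energy.* Let $a_\xi$, $\xi\in\Gamma^*$, be the Fourier coefficients of $\mu-1$. For radial Schwartz $\varphi$, put

$$\mathcal E(\varphi)=\sum_\xi\hat\varphi(\xi)|a_\xi|^2=\langle\varphi*\mu(x_t)\rangle_\mu-(1-2m_0)\hat\varphi(0).$$

Then $Q_0=\varepsilon\mathcal E(\psi*\phi)-\tfrac12\varepsilon^2\mathcal E(\psi*\psi)$, where $\hat\phi=\varepsilon e^{-\tau\theta}$. The definitions also give the identity

$$\mathcal E(g)+\mathcal E(k*k)=E+\mathcal D.$$

By Fact 1, there are $\kappa>0$ and $C_2\ge1$ with $\kappa\hat g\le-\theta+C_2\theta^2$ for $\theta\le1$. Let $\theta_0=1/(2C_2)$. Fix a smooth radial $\hat\zeta$ with values in $[0,1]$, supported in $|\theta|<\theta_0$ and equal to one at $\theta=0$. For large $\sigma$,

$$\hat\psi e^{-\tau\theta}\ge\kappa\tau(\hat g+\hat k^2)+\hat\zeta,\tag{A15}$$

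with equality on $\Lambda\setminus\{0\}$. There are three ranges to check.

- For $\theta\ge\theta_0$, the right side is nonpositive.
- For $-r_0^2/2\le\theta\le\theta_0$, we have $\hat\psi=1$ and $\hat k=0$. The bound $e^{-x}\ge1-x+x^2/(2+x_+)$ gives $e^{-\tau\theta}\ge1-\tau\theta+C_2\tau\theta^2$ once $\tau\ge4C_2$.
- For smaller $\theta$, the left side is at least $\varepsilon^{\gamma-1/2}$, and the right side is $O(\tau)$.

Consequently $Q_0\ge\varepsilon^2[\kappa\tau(E+\mathcal D)+\mathcal E(\zeta-\psi*\psi/2)]$. The last test function has Schwartz seminorms bounded independently of $\sigma$. The second bound in (A7), which has no factor $K$, therefore gives

$$Q_0\ge p_0+p_0'E+\varepsilon^2(\kappa\tau-C)\mathcal D,\qquad p_0'=\varepsilon^2(\kappa\tau+O(1)).\tag{A16}$$

*Step 8: Conclusion.* The numbers $p_0,p_0',p_1,p_1'$ do not depend on the encoder. Take $\lambda=\lambda_\sigma:=p_0'+p_1'\asymp\sigma^2\varepsilon^2$. The term $\bar r\,m_0$ is absorbed by $\Delta_0m_0/2$. For large $\sigma$, (A12)–(A16) give

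$$\langle\Delta(f)\rangle-\lambda_\sigma\langle\log w\rangle\ge c_*+p_0+p_1+c\,\sigma^2\varepsilon^2\mathcal D+c\langle\mathsf H_t^2\rangle_\mu.$$

For the lattice encoder, we have $\mu=\mu_\Lambda$, $E=\mathcal D=0$, $\int F_tv=0$ and $\tilde f_t=f_t=f_t^*$. Both (A11) and (A16) are then equalities. Hence $c_*+p_0+p_1=\Delta(f^*)$, which proves (4).

Equality in (4) forces $\mathcal D=0$. Then all labels are good, all weights are one, and the centers form a copy of $\Lambda$ by (A7). It also forces $Pf_t=P\tilde f_t=Pf_t^*$. Gaussian convolution is injective, so $f_t=f_t^*$. □

### Appendix A.5. Proof of Theorem 3

Let $x_t$ be the mean of $f_t$. After dilation, the cost divided by $\alpha$ is, up to a constant, $\langle\Delta(f)\rangle-\lambda\langle\log w\rangle$ with $\Delta(f_t)=\mathrm{KL}(f_t\|\phi(\cdot-x_t))$.

Repeat Appendix A.4 with $F=\phi$, $\gamma=1/4$ and $c_*=0$. The estimate on $S$ follows from Poisson summation. In Step 1, use Pinsker's inequality and $\sum w_tf_t=1$. The bound $h(f_t)\le C\Delta(f_t)+C\log\sigma$ follows from the cross-entropy bound against $\phi_{2\sigma^2}(\cdot-x_t)$. Inequality (A11) holds directly, with $\mathrm{KL}(f_t\|\tilde f_t)$ replacing its last two terms, so Step 5 is unnecessary. The other steps and the proof of Theorem 1 are unchanged. Undoing the dilation turns $f^*=\phi/S$ into the stated softmax. □
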